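# Quiet: The Minimax Regret of Safe Learning under Unknown Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe learner must satisfy an unknown constraint in every round, although it sees the constraint only through noisy measurements at the actions it plays. For general constraint classes, the best achievable regret has been unknown. We characterize it by a game without noise, in which an adversary may distort the measurements by a total Euclidean length $\rho$. For any turn-based problem with $N$ candidate models and failure probability $\delta\le N^{-8}$, the minimax regret lies between the values of this game at $\rho=\sqrt{2\log(1/\delta)}\pm4\sqrt{\log N}$. For stochastic bandits with $\delta\le N^{-32}$, this determines the minimax regret within a factor of 9 at every horizon. We also express the regret through non-adaptive exploration plans, treat linear constraints on arbitrary finite action sets, and prove that the minimax regret is NP-hard to approximate within any polylogarithmic factor.

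## 1 INTRODUCTION

The usual way to respect an unknown constraint is to keep a confidence set of models and to play optimistically among the actions that all of them declare safe (Amani et al., 2019; Moradipari et al., 2021). For linear constraints on convex action sets, methods of this kind achieve regret of order $\sqrt T$. Other classes raise two difficulties. First, an action that is known to be poor may offer the only measurement that certifies a good one. Second, that action may itself need to be certified, so the order of exploration matters.

Sridharan and Yoo (2024) studied arbitrary constraint classes. They proved an upper bound that involves the eluder dimension and a new complexity measure, together with an asymptotic lower bound. To our knowledge, no matching bounds at a finite horizon were known. Without safety requirements, the decision-estimation coefficient provides a two-sided theory (Foster et al., 2021, 2023), but it allows every action from the first round.

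We ask for the minimax regret of an arbitrary class when, with probability $1-\delta$, no unsafe action may ever be played.

**Contributions**

**(1)** We show that safe learning under Gaussian noise is equivalent to a noise-free game. Our two reductions agree in the leading constant of the game's radius. Their error does not depend on the horizon, the number of actions or the number of constraints. The policy behind the upper bound, Quiet, allows adaptive contexts and losses.

**(2)** For stochastic bandits, we characterize the minimax regret within $O(\log N)$ by the cost of a fixed sequence of actions. For classes of small eluder dimension, including linear classes on non-convex action sets, a simple index rule is nearly optimal.

**(3)** We prove that no polynomial-time computable quantity matches the minimax regret within polylogarithmic factors, unless P = NP.

## 2 PROBLEM FORMULATION

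There are finite sets of contexts $\mathcal X$, actions $\mathcal A$ and labels $\mathcal Z$, and a known class $\Theta$ of $N\ge2$ models. A model $\theta$ specifies:

- a mean signal $\mu_\theta(x,a)\in\mathbb R^m$;
- a safe set $S_\theta(x)\subseteq\mathcal A$;
- a nonempty finite set $\Pi_\theta$ of comparators, each with regret increments $r_\pi(x,a,z)\in[-1,1]$.

In every context, some action is safe under all models. The true model $\theta$ is unknown.

In round $t=1,\dots,T$, an adaptive adversary shows $x_t$, the learner plays $a_t$, and the adversary shows $z_t$. The learner then observes
$$Y_t=\mu_\theta(x_t,a_t)+\xi_t,$$
where $\xi_t\sim\mathcal N(0,I_m)$ is fresh noise. The problem is *turn-based* if the adversary sees $a_t$ before choosing $z_t$, and *simultaneous* otherwise.

Round $t$ is an *$R$-violation* for $\theta$ if
$$a_t\notin S_\theta(x_t)\qquad\text{or}\qquad\max_{\pi\in\Pi_\theta}\sum_{s\le t}r_\pi(x_s,a_s,z_s)>R .$$
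The **minimax regret** $R^*(\delta)$ is the infimum of the $R\ge0$ for which some policy has an $R$-violation with probability at most $\delta$, for every model and adversary. We write $H=\log N$ and $L=\log(1/\delta)$.

**Two Special Cases** In *safe online learning*, $\mu_\theta$ lists the constraint values, the label selects a loss function, and $\Pi_\theta$ consists of safe policies.

In a *safe bandit* there are no contexts or labels, so the problem is turn-based. Each model has a loss $\ell_\theta:\mathcal A\to[0,1]$, and the regret increment is $r_\theta(a)=\ell_\theta(a)-\min_{b\in S_\theta}\ell_\theta(b)$. We say that *losses are observed* if $|\ell_\theta(a)-\ell_{\theta'}(a)|\le\|\mu_\theta(a)-\mu_{\theta'}(a)\|$ for all $a,\theta,\theta'$. This holds if the loss is known or is a coordinate of the signal.

**The Noise-Free Game** We now remove both the noise and the true model.

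**Definition 2.1.** The *game of radius $\rho$* follows the same protocol, except that the adversary ends each round by choosing an answer $y_t\in\mathbb R^m$ in place of $Y_t$. A model $\theta$ is *alive* in round $t$ if
$$\sum_{s<t}\|y_s-\mu_\theta(x_s,a_s)\|^2\le\rho^2 .$$
The learner *loses to $\theta$* if some round in which $\theta$ is alive is an $R$-violation for $\theta$. The value $G(\rho)$ is the infimum of the $R\ge0$ for which a deterministic strategy never loses to any model.

We define $G(\rho,\varepsilon)$ in the same way for randomized strategies that lose to each fixed model with probability at most $\varepsilon$, against every adversary. The adversary does not see the learner's coins.

**Plans** In a safe bandit, the adversary could announce a table $\nu:\mathcal A\to\mathbb R^m$ and always answer $\nu(a_t)$. A deterministic strategy is then just a *plan* $b_1,\dots,b_T$. The plan is *admissible* if each $b_t$ is safe for every model alive in round $t$. Define
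$$C(\rho)=\sup_\nu\ \min_{b\text{ admissible for }\nu}\ \max_\theta\sum_{t:\ \theta\text{ alive}}r_\theta(b_t),$$
$$I(\rho)=\max_\theta\ \min_{b\text{ admissible for }\mu_\theta}\ \sum_{t\le T}r_\theta(b_t).$$
Thus $I(\rho)$ is the regret of a learner who knows the true model but must certify each action using earlier measurements.

## 3 ALGORITHMS

We describe Quiet and two strategies that it can run in a safe bandit.

**Quiet** converts any strategy for the game into a policy for the noisy problem. Raw observations cannot serve as answers, since their total squared error grows linearly in $T$. Quiet replaces them by filtered values whose total squared error stays bounded.

For a distribution $w$ on $\Theta$, let $\mu_w=\sum_\theta w(\theta)\mu_\theta$ and $\operatorname{Var}(w)=\sum_\theta w(\theta)\|\mu_\theta-\mu_w\|^2$. Here all signals are evaluated at the current $(x_t,a_t)$.

> **Algorithm 1: Quiet**
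>
> **Inputs:** a strategy $\sigma$ for the game, and a failure probability $\delta$.
>
> Let $w_0$ be uniform and $k=1+\lceil\sqrt{1+L/H}\,\rceil$. In round $t$:
> 1. Pass $x_t$ to $\sigma$ and play its action $a_t$. Observe $z_t$ and $Y_t$.
> 2. Let $w_t$ minimize the convex function
> $$J_t(w)=\tfrac12\|Y_t-\mu_w\|^2+\tfrac1{2k}\operatorname{Var}(w)+k\,\mathrm{KL}(w\|w_{t-1}).$$
> 3. Pass $z_t$ and the answer $y_t=\mu_{w_t}$ to $\sigma$.

**Median-Plan** predicts the answers by a median of the alive models and follows the best plan for that prediction.

> **Algorithm 2: Median-Plan**
>
> **Input:** a radius $\rho$. Repeat the following epoch.
> 1. Let $V$ be the set of alive models.
> 2. For each action $a$, consider the closed balls that are centered at some $\mu_\theta(a)$ with $\theta\in V$ and contain the signals of more than half of $V$. Let $\nu(a)$ be the center of a smallest one.
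> 3. Follow a plan that attains the minimum in $C(8\rho)$ for the table $\nu$. Stop as soon as at most $2|V|/3$ models are alive in the game.

**Safe-Bonus** needs no planning. It measures the uncertainty of an action by
$$u_t(a)=\min\left\{1,\ \max_{\theta,\theta'}\frac{\|\mu_\theta(a)-\mu_{\theta'}(a)\|^2}{\rho^2+\sum_{s<t}\|\mu_\theta(a_s)-\mu_{\theta'}(a_s)\|^2}\right\}.$$

> **Algorithm 3: Safe-Bonus**
>
> **Inputs:** a radius $\rho$ and a budget $R$. Let $\beta=\max\{1,\sqrt5\rho\}$.
>
> In round $t$, take any alive model $\hat\theta$. Among the actions that are safe for all alive models, play one that minimizes
> $$\ell_{\hat\theta}(a)-\beta\sqrt{u_t(a)}-5R\,u_t(a).$$

The first bonus is ordinary optimism. The second rewards measurements that may certify other actions. Both strategies play arbitrarily once no model is alive.

## 4 THEORETICAL ANALYSIS

Proofs are deferred to the appendix. Let $\Phi$ be the standard normal distribution function, and set
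$$q_\delta=\Phi^{-1}(1-\delta),\qquad\rho_\pm=\sqrt{2L}\pm4\sqrt H .$$

**Minimax Analysis** Our main result compares the noisy problem with the game in both directions.

**Theorem 4.1.** *For every class, horizon and $\delta\in(0,1/2]$:*

*(i) $R^*(\delta)\ge G\big(\rho,\Phi(\rho-q_\delta)\big)$ for every $\rho\ge0$;*

*(ii) $R^*(\delta+\varepsilon)\le G(\rho_+,\varepsilon)$ for every $\varepsilon\ge0$, by means of Quiet;*

*(iii) if the problem is turn-based and $\delta\le N^{-8}$, then*
$$G(\rho_-)\le R^*(\delta)\le G(\rho_+);$$

*(iv) in a safe bandit with $\delta\le N^{-32}$,*
$$G(\rho_-)\le R^*(\delta)\le9\,G(\rho_-).$$

The signals need not be bounded by any fixed constant, so rescaling covers every noise level. Parts (i)–(iii) use only that a violation is determined by the contexts, actions and labels so far. They therefore also apply when the regret budget depends on the model.

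Some condition on $\delta$ is necessary in (iii). Take actions $0,\dots,N$ and uninformative signals. Under model $j$, only action $j$ is unsafe. Action $0$ has loss 1, and all other actions have loss 0. Then $G(\rho)=T$, whereas committing to a random nonzero action shows that $R^*(1/N)=0$.

The upper bound rests on the following lemma. Its leading term $2L$ matches the radius in the lower bound.

**Lemma 4.2.** *However the contexts and actions are chosen, with probability at least $1-\delta$ the answers of Quiet satisfy*
$$\sum_t\|y_t-\mu_\theta(x_t,a_t)\|^2\le2L+4\sqrt{LH}+10H\le\rho_+^2 .$$

Part (iv) comes from repeating actions, which is not possible when contexts change. Subsampling gives a substitute.

**Theorem 4.3.** *Suppose that $\|\mu_\theta(x,a)-\mu_{\theta'}(x,a)\|\le1$ and $|\Pi_\theta|\le M$ throughout. Let $\rho>0$, $\varepsilon\ge0$ and $n=\lceil2000(1+H/\rho^2)\rceil$. Under either order of play,*
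$$R^*\big((n+1)\varepsilon+3e^{-3\rho^2}\big)\le n\Big(G(\rho,\varepsilon)+\sqrt{T(\log M+3\rho^2)}\Big).$$
*In particular, if the problem is turn-based and $\delta\le N^{-32}$, then*
$$G(\rho_-)\le R^*(\delta)\le O\Big(G(\rho_-)+\sqrt{T\log(M/\delta)}\Big),$$
*with a universal constant.*

This also treats simultaneous play and larger failure probabilities. By Theorem 4.1(i), the quantity $G(\rho,\Phi(-\rho))$ is a lower bound at failure probability $\Phi(-2\rho)$. By Theorem 4.3, the same quantity controls the regret from above at failure probability $(n+4)e^{-\rho^2/2}$.

**Planning Analysis** For bandits, we can remove the adversary's adaptivity as well. Let
$$d=\max_{a_1,\dots,a_T}\sum_tu_t(a_t),$$
a generalized eluder dimension (Russo and Van Roy, 2013; Agarwal et al., 2023).

**Theorem 4.4.** *In every safe bandit, for every $\rho>0$:*

*(i) $I(\rho)\le C(\rho)\le G(\rho)\le256\,H\,C(\rho)$, and Median-Plan achieves the upper bound;*

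*(ii) if losses are observed, then $G(\rho)\le(1+5d)\,I(\rho)+2\beta\sqrt{dT}$, and Safe-Bonus with $R=I(\rho)$ achieves this bound;*

*(iii) if $\mu_\theta(a)=W_\theta\phi(a)$ with $\phi(a)\in\mathbb R^p$, $\|\phi(a)\|\le1$ and $\|W_\theta\|_F\le1$, then $d\le2p\log(1+4T/(p\rho^2))$.*

For $\delta\le N^{-32}$, Theorems 4.1(iv) and 4.4(i) show that $C(\rho_-)$ is the minimax regret within a factor $O(\log N)$. For linear classes with observed losses, parts (ii) and (iii) give
$$I(\rho_-)\le R^*(\delta)\le O\Big(p\log(1+T)\,I(\rho_-)+\sqrt{pTL\log(1+T)}\Big).$$
No convexity or star-convexity of the action set is needed.

**Computational Analysis** At a fixed reference model, the offset decision-estimation coefficient is a linear program. One might hope for an equally simple quantity in safe learning. The next theorem rules out every efficiently computable one.

**Theorem 4.5.** *Fix $\eta\in(0,1)$. Given a safe bandit as explicit tables of total size $s$, with $T$ in unary, it is NP-hard to approximate $R^*(N^{-32})$ within a factor $2^{(\log s)^{1-\eta}}$. This holds even with a known loss function and one scalar constraint $\mu_\theta(a)\le0$.*

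## 5 A WORKED EXAMPLE

Because the radii $\rho_\pm$ agree to first order, Theorem 4.1 can yield exact constants. Consider dose escalation over the doses $0,\dots,D$. Fix a slope $\Delta>0$ and an integer $v\ge1$, and put $\gamma=v\Delta$.

The *clean* model has toxicity $-\gamma$ at every dose. For each $b\in\{v,\dots,D-1\}$, model $b$ has toxicity $\max\{-\gamma,\Delta(a-b)\}$ at dose $a$. The signal is the toxicity, and a dose is safe if its toxicity is at most 0. The loss is $\mathbf 1\{a\ne D\}$ under the clean model and zero under the others. Regret thus counts the rounds spent below the top dose when the drug is harmless.

**Proposition 5.1.** *Let $S=\Delta^2\sum_{i=1}^vi^2$. Suppose that $D\to\infty$, $\log D=o(L)$ and $T\ge2DL/S$. Then*
$$R^*(\delta)=(2+o(1))\,\frac{D\log(1/\delta)}S .$$

For large $v$ we have $S\approx\gamma^3/(3\Delta)$. Each dose then costs about $6\Delta\log(1/\delta)/\gamma^3$ measurements.

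## 6 DISCUSSION

**Related Works** The closest work is Sridharan and Yoo (2024). They also restrict play using the models that are close to the outputs of an online regression algorithm, a construction that goes back to Abbasi-Yadkori et al. (2012). Our additions are the sharp radius and a converse showing that optimal play against this set is optimal among all policies. Safe learning has also been studied for Gaussian processes (Sui et al., 2015), linear bandits (Amani et al., 2019; Moradipari et al., 2021), and online convex optimization with linear constraints (Chaudhary and Kalathil, 2022; Hutchinson et al., 2024).

Donoho (1994) related Gaussian noise to bounded adversarial noise in non-interactive estimation. Deterministic games also arise as asymptotic limits in risk-sensitive control (James et al., 1994) and in fixed-budget best-arm identification (Komiyama et al., 2022). Our game is a Euclidean version of searching with lies (Pelc, 2002). The quantity $C(\rho)$ is an ordered relative of the constrained decision-estimation coefficient (Foster et al., 2023) and of the extended teaching dimension of Hegedűs (1995), whose halving argument we adapt.

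Several other tools are borrowed. The filter applies the Q-aggregation objective of Dai et al. (2012) sequentially, and its analysis uses Maurey's sampling argument. Derandomization through determinacy follows Ben-David et al. (1994). Our subsampling resembles label-efficient prediction (Cesa-Bianchi et al., 2005). The hardness proof encodes AND/OR precedence constraints (Goldwasser and Motwani, 1997). Brukhim et al. (2025) prove different hardness results for bandits without constraints.

**Broader Impacts & Limitations** The lower bounds can show that a safety requirement is unattainable within a given regret budget. All guarantees assume that the class contains the true model. The constant-factor results need $\delta$ to be polynomially small in $1/N$. Outside that regime, Theorem 4.3 loses a factor $O(1+H/\rho^2)$ in regret and changes the failure probability as stated. Remark A.3 extends the two reductions to infinite classes through covering numbers, which can be loose for nonparametric classes.

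**Conclusion & Future Directions** At high confidence, the cost of safe learning is the cost of certifying actions against distortions of total length about $\sqrt{2\log(1/\delta)}$. It remains to replace $\log N$ by a local measure of complexity, and to find further classes for which good plans can be computed efficiently.

## A MATHEMATICAL DETAILS AND PROOFS

### A.1 Preliminary Results

If $\theta$ and $\theta'$ are both alive in round $t$, the triangle inequality gives
$$\sum_{s<t}\|\mu_\theta(x_s,a_s)-\mu_{\theta'}(x_s,a_s)\|^2\le4\rho^2.\tag{1}$$

**Lemma A.1.** *Let $P$ and $Q$ be the laws of two interactions that differ only in their observations, which are $Y_t=\mu_t+\xi_t$ under $P$ and $Y_t=\mu_t+e_t+\xi_t$ under $Q$. Suppose that $\mu_t$ and $e_t$ are functions of the history before $Y_t$, and that $\sum_t\|e_t\|^2\le\rho^2$ always. Then $P(E)\le\delta$ implies $Q(E)\le\Phi(\rho-q_\delta)$.*

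*Proof.* The case $\rho=0$ is trivial. Otherwise, append one observation whose shift makes $\sum_t\|e_t\|^2=\rho^2$ exactly. Let $U=\sum_t\langle e_t,Y_t-\mu_t\rangle$, so that $dQ/dP=\exp(U-\rho^2/2)$.

Successive conditioning gives $\mathbb E_P\exp(\lambda U-\lambda^2\rho^2/2)=1$ for every real $\lambda$. Hence $U\sim\mathcal N(0,\rho^2)$ under $P$, and $U\sim\mathcal N(\rho^2,\rho^2)$ under $Q$. By the Neyman–Pearson lemma,
$$Q(E)\le Q(U\ge\rho q_\delta)=\Phi(\rho-q_\delta).\qquad\square$$

**Lemma A.2.** *In a safe bandit, $G(\sqrt n\rho)\le nG(\rho)$ and $C(\sqrt n\rho)\le nC(\rho)$ for every integer $n\ge1$.*

*Proof.* Take a strategy for radius $\rho$ with budget $R$. Play each of its actions $n$ times, and return the average of the $n$ answers to it.

Suppose that $\theta$ is alive at radius $\sqrt n\rho$ in some round of block $j$. By Jensen's inequality, the first $j-1$ averages have total squared distance at most $\rho^2$ from the signals of $\theta$. So the first $j$ actions of the strategy are safe for $\theta$ and have total regret at most $R$. Safe actions have nonnegative increments, so the regret of the repeated sequence is at most $nR$.

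The same argument applies to a plan for a fixed table. $\square$

### A.2 Proof of Lemma 4.2

Fix a round and let $\theta$ be the true model. Since $\operatorname{Var}(w)=\sum_{\theta'}w(\theta')\|Y_t-\mu_{\theta'}\|^2-\|Y_t-\mu_w\|^2$, we have
$$J_t(w)=\tfrac{k-1}{2k}\|Y_t-\mu_w\|^2+k\,\mathrm{KL}(w\|w_{t-1})+(\text{a linear function of }w).$$
This function is strictly convex. By induction, its minimizer $w_t$ has full support, because the derivative of $x\log x$ at zero is $-\infty$. The derivative of $J_t$ along the simplex therefore vanishes at $w_t$. Expanding around $w_t$ gives, for every $w$,
$$J_t(w)-J_t(w_t)=\tfrac{k-1}{2k}\|\mu_w-y_t\|^2+k\,\mathrm{KL}(w\|w_t).$$
Take $w$ to be the point mass at $\theta$, for which $J_t(w)=\frac12\|\xi_t\|^2-k\log w_{t-1}(\theta)$. This yields
$$\tfrac{k-1}{2k}\|y_t-\mu_\theta\|^2+k\log\frac{w_{t-1}(\theta)}{w_t(\theta)}=\tfrac12\|\xi_t\|^2-J_t(w_t).\tag{2}$$

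For a $k$-tuple of models, let $\bar\mu$ be the average of their signals. Then
$$J_t(w)=\mathbb E_{w^{\otimes k}}\big[\tfrac12\|Y_t-\bar\mu\|^2\big]+\mathrm{KL}\big(w^{\otimes k}\,\|\,w_{t-1}^{\otimes k}\big).$$
By the Gibbs variational inequality, $e^{-J_t(w_t)}\le\mathbb E_{w_{t-1}^{\otimes k}}\,e^{-\|Y_t-\bar\mu\|^2/2}$. So the exponential of the right side of (2) is at most
$$\mathbb E_{w_{t-1}^{\otimes k}}\exp\Big(\langle\xi_t,\bar\mu-\mu_\theta\rangle-\tfrac12\|\bar\mu-\mu_\theta\|^2\Big).$$
This has mean 1 given the history before $\xi_t$. Multiplying over rounds, we find that
$$\exp\Big(\tfrac{k-1}{2k}\sum_{s\le t}\|y_s-\mu_\theta(x_s,a_s)\|^2\Big)\left(\frac{w_0(\theta)}{w_t(\theta)}\right)^k$$
is a nonnegative supermartingale that starts at 1.

By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event, $w_t(\theta)\le1$ shows that the total squared error is at most $\frac{2k}{k-1}(L+kH)$. With $j=k-1=\lceil\sqrt{1+L/H}\,\rceil$, this equals
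$$2\Big(L+2H+\frac{L+H}j+jH\Big)\le2\Big(L+3H+2\sqrt{H(L+H)}\Big)\le2L+4\sqrt{LH}+10H.\qquad\square$$

### A.3 Proof of Theorem 4.1

**Part (i).** Take a policy whose probability of an $R$-violation is at most $\delta$. To play the game, add private $\mathcal N(0,I_m)$ noise to each answer and pass the result to the policy.

Fix $\theta$ and an adversary. After conditioning on the adversary's coins, its contexts, labels and answers are functions of the learner's actions. So is the event $E$ that the learner loses to $\theta$. Define
$$e_t=\big(y_t-\mu_\theta(x_t,a_t)\big)\,\mathbf 1\Big\{\sum_{s\le t}\|y_s-\mu_\theta(x_s,a_s)\|^2\le\rho^2\Big\},$$
so that $\sum_t\|e_t\|^2\le\rho^2$. Let $P$ and $Q$ be as in Lemma A.1, with $\mu_t=\mu_\theta(x_t,a_t)$.

Under $Q$, the interaction agrees with the game through the action and label of the last round in which $\theta$ is alive. Hence the learner loses to $\theta$ with probability $Q(E)$. Under $P$, the policy faces the noisy problem with true model $\theta$, so $P(E)\le\delta$. Lemma A.1 completes the proof.

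**Part (ii).** Run Quiet with a strategy for radius $\rho_+$, budget $R$ and losing probability $\varepsilon$. For a fixed true model $\theta$, the original adversary, the noise and the filter together form a randomized adversary for the game. The strategy therefore loses to $\theta$ with probability at most $\varepsilon$. By Lemma 4.2, $\theta$ stays alive throughout with probability at least $1-\delta$. If $\theta$ stays alive and the strategy does not lose to it, there is no violation.

**Part (iii).** We first show that in a turn-based problem
$$G(\rho,\varepsilon)=G(\rho)\qquad\text{for all }\varepsilon<1/N.\tag{3}$$
Fix $R$, and say that the learner wins if it loses to no model. This game has finite length and perfect information. By backward induction, one player has a deterministic winning strategy.

If the adversary has one, every play against it loses to some model. Any randomized learner then loses to some fixed model with probability at least $1/N$. So if losing probability $\varepsilon<1/N$ is achievable, the learner has a deterministic winning strategy, and (3) follows.

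Both strategies can be taken measurable. The adversary's is a function on the finite set of action histories. The learner's winning positions are semialgebraic by the Tarski–Seidenberg theorem, so it can play the first action that keeps the position winning.

The upper bound now follows from (ii). For the lower bound, integrating the normal density over $[q_\delta,q_\delta+1]$ gives $\delta\ge(2\pi)^{-1/2}e^{-(q_\delta+1)^2/2}$. Since $2L\ge16H\ge16\log2$,
$$q_\delta\ge\sqrt{2L-\log(2\pi)}-1\ge\sqrt{2L}-1.6\ge\sqrt{2L}-2\sqrt H .$$
Thus $\Phi(\rho_--q_\delta)\le\Phi(-2\sqrt H)\le N^{-2}<1/N$. Apply (i) and (3).

**Part (iv).** If $L\ge32H$, then $\rho_+\le3\rho_-$. As $G$ is nondecreasing, Lemma A.2 gives $G(\rho_+)\le9G(\rho_-)$. $\square$

**Remark A.3 (Infinite classes).** Part (i) does not use the finiteness of $\Theta$. For part (ii), suppose that the signal functions have a uniform $T^{-1/2}$-net of size $N\ge2$. Run the filter on the net with failure probability $\delta'=\Phi(-q_\delta-1)$.

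The true signals differ from those of a net point by total length at most 1. By Lemma A.1, the conclusion of Lemma 4.2 for that net point fails with probability at most $\delta$. The density bound in the proof of (iii) gives $\sqrt{2\log(1/\delta')}\le q_\delta+3\le\sqrt{2L}+3$. Hence (ii) holds with radius $\rho_++4$.

### A.4 Proof of Theorem 4.3

Let $\sigma$ be a strategy for radius $\rho$, budget $R$ and losing probability $\varepsilon$. We may assume that $\sigma$ uses fresh coins in each round. Indeed, drawing each action from its conditional law given the visible history does not change the law of play.

Our policy keeps a *record* of selected rounds. In round $t$, it draws $a_t$ from $\sigma$, using the record as the history and $x_t$ as the context. It runs the filter on all rounds, with failure probability $\delta_0=e^{-3\rho^2}$. At the end of the round it draws an independent $B_t\sim\mathrm{Bernoulli}(1/n)$. If $B_t=1$, it appends $(x_t,a_t,z_t,y_t)$ to the record.

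The record is the beginning of a valid play of the game. The corresponding adversary draws the $B_t$ in advance and simulates the unrecorded rounds itself.

Let $\theta$ be the true model and put $E_t=\|y_t-\mu_\theta(x_t,a_t)\|^2$. We have $E_t\le1$, since $y_t$ is a mixture of signals. Consider five bad events.

1. *$\sum_tE_t>\Lambda$, where $\Lambda=12\rho^2+32H$.* By Lemma 4.2, this has probability at most $\delta_0$.

2. *$\sum_tE_t\le\Lambda$ but $\sum_tB_tE_t>\rho^2$.* Given everything before $B_t$, we have $\mathbb E\,e^{4B_tE_t}\le e^{54E_t/n}$. Markov's inequality bounds the probability by $e^{-4\rho^2+54\Lambda/n}\le\delta_0$.

3. *The strategy loses to $\theta$ on the record.* This has probability at most $\varepsilon$.

4. *An unsafe action is played while $\theta$ is alive on the record.* The first such round is recorded with probability $1/n$, and then event 3 occurs. So this event has probability at most $n\varepsilon$.

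5. *For some $t$ and $\pi\in\Pi_\theta$,*
$$\sum_{s\le t}(1-nB_s)\,r_\pi(x_s,a_s,z_s)>n\sqrt{T(\log M+3\rho^2)}.$$
Each term is conditionally centered and lies in an interval of length at most $n$. The maximal Azuma–Hoeffding inequality and a union bound give probability at most $\delta_0$.

Outside these events, $\theta$ stays alive on the record, all actions are safe, and $\sum_{s\le t}B_sr_\pi(x_s,a_s,z_s)\le R$ for all $t$ and $\pi$. The first claim follows.

For the second claim, take $\varepsilon=0$ and $\rho=\rho_-$. Then $16H\le L/2\le\rho^2\le2L$. So $n$ is bounded by a universal constant and $3e^{-3\rho^2}\le\delta$. The lower bound is Theorem 4.1(iii). $\square$

### A.5 Proof of Theorem 4.4

**Part (i).** A winning strategy played against a fixed table produces an admissible plan, so $C\le G$. Under the table $\mu_\theta$, the model $\theta$ is always alive, so $I\le C$.

Consider an epoch of Median-Plan. For $\theta\in V$ and an action $a$, let $h$ be the least radius for which the ball around $\mu_\theta(a)$ contains more than half of $V$. This ball shares a model with the ball that defines $\nu(a)$, whose radius is at most $h$. Hence $\|\mu_\theta(a)-\nu(a)\|\le2h$. By the minimality of $h$, at least half of the models $\theta'\in V$ satisfy
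$$\|\mu_{\theta'}(a)-\mu_\theta(a)\|\ge h\ge\tfrac12\|\mu_\theta(a)-\nu(a)\|.\tag{4}$$

We claim that a model $\theta$ that is alive in the game in some round of the epoch is also alive for the plan, at radius $8\rho$. Suppose not. Then the earlier actions $b_s$ of the epoch satisfy
$$F:=\sum_s\|\mu_\theta(b_s)-\nu(b_s)\|^2>64\rho^2 .$$
Let $F(\theta')$ be the part of this sum over those $s$ for which (4) holds at $a=b_s$. We have $0\le F(\theta')\le F$, and the average of $F(\theta')$ over $V$ is at least $F/2$. So at least a third of $V$ has $F(\theta')\ge F/4$. Each such model satisfies
$$\sum_s\|\mu_{\theta'}(b_s)-\mu_\theta(b_s)\|^2\ge F/16>4\rho^2,$$
and is dead by (1). The epoch would therefore already have ended, which proves the claim.

It follows that every action is safe for every alive model, and that a model accumulates regret at most $C(8\rho)$ per epoch while it is alive. At most $1+H/\log(3/2)\le4H$ epochs have $V\ne\emptyset$. Finally, $C(8\rho)\le64C(\rho)$ by Lemma A.2.

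**Part (ii).** Safe-Bonus is safe for all alive models by construction. Fix $\theta$, and let $b_1,\dots,b_T$ be admissible for $\mu_\theta$ with total regret at most $R$. Consider a round $t$ in which $\theta$ is alive, and let $A_t$ be the set of actions that are safe for all alive models. We claim that
$$r_\theta(b)-5R\,u_t(b)\le R/T\qquad\text{for some }b\in A_t.\tag{5}$$

If every $b_i$ lies in $A_t$, take the one with the least regret. Otherwise, let $b_{j+1}$ be the first action of the plan outside $A_t$. It is unsafe for some alive $\theta'$, so admissibility forces
$$\sum_{i\le j}\|\mu_{\theta'}(b_i)-\mu_\theta(b_i)\|^2>\rho^2 .$$
By (1), the denominator in $u_t$ for the pair $(\theta,\theta')$ is at most $5\rho^2$. Thus $\sum_{i\le j}u_t(b_i)\ge1/5$, and
$$\sum_{i\le j}\big(r_\theta(b_i)-5R\,u_t(b_i)\big)\le0 .$$
Some term is nonpositive, which proves (5).

Next, $|\ell_{\hat\theta}(a)-\ell_\theta(a)|\le\beta\sqrt{u_t(a)}$ for every $a$. If $u_t(a)<1$, this follows from (1) because losses are observed. If $u_t(a)=1$, it holds because losses lie in $[0,1]$. Comparing the index of $a_t$ with that of the action in (5) gives
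$$r_\theta(a_t)\le R/T+5R\,u_t(a_t)+2\beta\sqrt{u_t(a_t)} .$$
Sum over the rounds in which $\theta$ is alive, and apply the Cauchy–Schwarz inequality.

**Part (iii).** Let $V_t=(\rho^2/4)I_p+\sum_{s<t}\phi(a_s)\phi(a_s)^\top$ and $W=W_\theta-W_{\theta'}$. Since $\|W\|_F\le2$, the denominator in $u_t$ is at least $\operatorname{tr}(WV_tW^\top)$. Applying Cauchy–Schwarz to each row of $W$ gives
$$u_t(a)\le\min\{1,\phi(a)^\top V_t^{-1}\phi(a)\}.$$
By the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11), the right side, evaluated at $a_t$ and summed over $t$, is at most $2p\log(1+4T/(p\rho^2))$. $\square$

### A.6 Proof of Theorem 4.5

For a monotone AND/OR formula of size $n$, let $\mathrm{OPT}\ge1$ be the least number of true variables in a satisfying assignment. For every fixed $\eta'\in(0,1)$, approximating $\mathrm{OPT}$ within $2^{(\log n)^{1-\eta'}}$ is NP-hard (Dinur and Safra, 2004).

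**Construction.** Form a list of pairs $(g_j,U_j)$, for $j=1,\dots,N-1$. Each OR gate $g$ contributes one pair, in which $U$ is its set of children. Each AND gate $g$ contributes a pair $(g,\{u\})$ for every child $u$.

The actions are the variables, the gates, and one *exit* $o_j$ for each pair. Variables have loss 1, the root and the exits have loss 0, and the other gates have loss $1/n$. Set $T=n^2$ and $K=25N$. At $\delta=N^{-32}$ we have $K>24\sqrt H=2\rho_+$.

Model 0 has signal 1 at every exit and 0 elsewhere. Model $j\ge1$ has signal 1 at $g_j$ and at every exit except $o_j$, signal $-Kj$ on $U_j$, and signal 0 elsewhere. An action is safe if its signal is at most 0. Every model has a safe action of zero loss, so regret equals total loss. Variables are safe under all models.

**Lower bound.** Let the adversary answer with the signals of model 0. That model stays alive, so a winning strategy plays no exit. Model $j$ stays alive until an action in $U_j\cup\{g_j\}$ is played. Since $g_j$ is unsafe for model $j$, some action in $U_j$ must precede $g_j$.

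By induction, every gate that is played is true when the played variables are set to true. If the root is played, the loss is at least $\mathrm{OPT}$. Otherwise it is at least $T/n\ge\mathrm{OPT}$. Hence $G(\rho_-)\ge\mathrm{OPT}$.

**Upper bound.** Play the variables of an optimal assignment, then its true gates from the bottom up, and then stay at the root. As long as all answers have absolute value at most $\rho_+$, a visit to $U_j$ kills model $j$. So each gate is safe for all alive models when it is played.

Suppose that an answer exceeds $\rho_+$ in absolute value. Every model with signal 0 at that action dies. The other models that were alive have distinct signals there, at least $K$ apart, so at most one of them survives. Play its exit from then on. The total loss is at most $\mathrm{OPT}+1$.

Theorem 4.1(iii) now gives $\mathrm{OPT}\le R^*(N^{-32})\le\mathrm{OPT}+1$. The instance has size polynomial in $n$, so taking $\eta'=\eta/2$ proves the theorem. $\square$

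### A.7 Proof of Proposition 5.1

We show that for all $\rho,\eta>0$,
$$\min\Big\{T,\frac{(D-v)\rho^2}S\Big\}\le G(\rho)\le D\Big\lceil\frac{(1+\eta)^2\rho^2}S\Big\rceil+\frac v{\eta^2}\Big\lceil\frac{4\rho^2}{\gamma^2}\Big\rceil.\tag{6}$$
The proposition then follows from Theorem 4.1(iii), with $\eta=D^{-1/4}$ and $\rho_\pm^2=(2+o(1))L$.

**Lower bound.** Let the adversary answer $-\gamma$ in every round, and let $n_a$ count the plays of dose $a$. If dose $D$ is never played, the regret is $T$. Otherwise, each model $b$ must die before any dose above $b$ is played. This requires
$$\sum_{i=1}^v(i\Delta)^2\,n_{b-v+i}>\rho^2 .$$
Summing over $b$ gives $S\sum_{a<D}n_a\ge(D-v)\rho^2$.

**Upper bound.** Visit the doses in increasing order, and stay at $D$ on reaching it. Play each dose $a<D$ for $\lceil(1+\eta)^2\rho^2/S\rceil$ rounds. Then add extra rounds at $a$ for as long as model $a$, if it exists, and the clean model are both alive. If the clean model dies, play dose 0 forever. This strategy is safe for all alive models.

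Suppose that dose $a$ needs extra rounds. On the rounds already spent at doses $a-v+1,\dots,a$, the two models are at distance at least $(1+\eta)\rho$. The answers on those rounds are within $\rho$ of model $a$, so they are at least $\eta\rho$ from the clean model.

Each round is counted for at most $v$ doses, and the total squared distance to the clean model is at most $\rho^2$ while it is alive. So at most $v/\eta^2$ doses need extra rounds. Each extra round adds $\gamma^2$ to the squared distance between the two models. By (1), a dose needs at most $\lceil4\rho^2/\gamma^2\rceil$ of them, which proves (6). $\square$
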